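# The Deterministic Query Complexity of Non-smooth Online Exp-concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many function values a deterministic player needs in each round of online exp-concave optimization when the losses are Lipschitz but not necessarily smooth. In dimension $n$, finite differences give logarithmic regret from $O(n)$ simultaneous queries if the losses are smooth or the player can randomize. We show that with neither, the answer is $\Theta(n\log n)$, assuming exact evaluations and unrestricted computation. A deterministic player making $(\frac12-o(1))n\log_2 n$ adaptive queries per round suffers regret linear in the horizon $T$. With $O(n\log n)$ queries, a number independent of $T$, regret $O(n\log T)$ is attainable. We also determine the adaptivity required. If queries come in batches of size $k$ and $q=n/\ln(k+1)$, then $\Theta((1+q)\log(2+q))$ batches per round are necessary and sufficient. In particular, batches of polynomial size require $\Theta(n)$ sequential steps.

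## 1. Introduction

Online convex optimization is a game of $T$ rounds played on a convex set $\mathcal K\subset\mathbb R^n$. In round $t$ the player commits to $x_t\in\mathcal K$ and is charged $f_t(x_t)$, where the convex loss $f_t$ is selected by an adversary. Performance is measured by the regret
$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

**Definition 1 (Exp-concavity).** For $\alpha>0$, we call $f$ $\alpha$-exp-concave on $\mathcal K$ when $\exp(-\alpha f)$ is concave there.

For such losses, one gradient per round gives regret $O(n\log T)$ (Hazan et al., 2007). He et al. (2024) obtained this rate from $O(1)$ quantum evaluations per round. Their analysis tolerates small gradient errors, and they observe that it also covers classical finite differences, at $O(n)$ evaluations per round.

For smooth losses the finite-difference method is deterministic, and its queries can all be made at once (Agarwal et al., 2010). For non-smooth losses, He et al. add one step: the gradient is estimated at a *random* point near $x_t$. The same step repairs classical finite differences (Lee et al., 2018; He et al., 2022). It is natural to ask whether this step is only a convenience of the analysis. Could a deterministic method obtain the $O(n)$-query guarantee without smoothness?

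We show that none can, and we find the cost of removing the random step up to a constant factor. The number of queries grows by a factor $\Theta(\log n)$, and the queries can no longer be made in parallel.

**Problem Setting.** The set $\mathcal K$ is compact and convex, with nonempty interior and diameter $D$. Each loss is $\alpha$-exp-concave and $G$-Lipschitz on $\mathcal K$. The player knows $\mathcal K,\alpha,G$ and $T$.

After committing to $x_t$, an *$(\ell,k)$-player* submits at most $\ell$ batches of at most $k$ points each, where $\ell,k\ge1$. It receives the exact value of $f_t$ at each point. A batch may depend on all earlier answers, so $k=1$ is ordinary sequential oracle access. Computation is unrestricted. Throughout,
$$q=\frac{n}{\ln(k+1)}.$$
Our algorithms query only inside $\mathcal K$. Their guarantees hold for every loss sequence, and so also against a completely adaptive adversary. Our lower bound uses a fixed loss sequence and permits queries anywhere in $\mathbb R^n$.

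**Contribution.** We prove three results about deterministic classical players.

- **A superlinear lower bound (Theorem 1).** For fixed $\gamma<1/2$ and large $q$, a player with at most $\gamma q\ln q$ batches has regret linear in $T$. For sequential queries, this rules out $(\frac12-o(1))n\log_2n$ queries per round.
- **A matching algorithm (Theorem 2).** With $O(n\log n)$ sequential queries per round, for every horizon,
$$R(T)\le\frac{n\ln(1+2\alpha GDT)+4}{\alpha}.\tag{1}$$
Locating a subgradient by bisection, accurately enough for the inexact online Newton method, takes order $n\log(nT)$ queries. We remove the dependence on $T$ by showing that any variation in the subgradients yields a gain that pays for the estimation error.
- **The trade-off for every batch size (Theorems 3 and 4).** The number of batches needed for sublinear regret is $\Theta((1+q)\log(2+q))$, with absolute constants. The same order of batches gives (1).

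*Table 1. Evaluations per round for exp-concave losses. Regret is shown as a function of $T$ alone.*

| Source | Losses | Player | Queries per round | Regret |
|---|---|---|---|---|
| Agarwal et al. (2010); He et al. (2024) | smooth | deterministic | $O(n)$, one batch | $O(\log T)$ |
| He et al. (2024) | non-smooth | quantum | $O(1)$ | $O(\log T)$ |
| Random shift (see Section 5.3) | non-smooth | randomized | $O(n)$, one batch | $O(\log T)$ |
| Theorem 1 | non-smooth | deterministic | $(\frac12-o(1))n\log_2n$, sequential | $\Omega(T)$ |
| Theorem 1 | non-smooth | deterministic | $\mathrm{poly}(n)$, in $o(n)$ batches | $\Omega(T)$ |
| Theorem 2 | non-smooth | deterministic | $O(n\log n)$, sequential | $O(\log T)$ |

Section 2 sets up the tools shared by our algorithms. Section 3 gives the lower bound and Section 4 the sequential algorithm. Section 5 treats large batches and related questions, and Section 6 lists open problems. Earlier work is discussed in Appendix A, and Appendix B contains the proofs.

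## 2. Preliminaries

### 2.1 Notations

We write $|x|$ for the Euclidean norm, $B$ for the closed unit ball, and $B(z,r)=z+rB$. The standard basis is $e_1,\dots,e_n$, and $a_+=\max\{a,0\}$. Volume is normalized so that $\mathrm{vol}(B)=1$. For a convex function $h$ and a set $U$, the set of all subgradients of $h$ at points of $U$ is $\partial h(U)$.

### 2.2 Basic Concepts and Frameworks

Our algorithms bound the loss of each comparator from below, and they may use different subgradients for different comparators.

**Definition 2 (Certificate).** A *local problem* consists of a finitely supported probability measure $\pi$ on $\mathbb R^n$ with mean zero, an open convex set $U\ni0$, numbers $L,\eta>0$, and an evaluation oracle for a convex $L$-Lipschitz function $h$ on $U$. A *certificate* is a function $\lambda:\operatorname{supp}\pi\to\mathbb R$ such that

- **(a)** for each $y\in\operatorname{supp}\pi$, some $g\in\partial h(U)$ satisfies $\langle g,y\rangle\ge\lambda(y)$;
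- **(b)** $\mathbb E_\pi\lambda\ge-\eta$.

An exact subgradient $g$ would give the certificate $\lambda(y)=\langle g,y\rangle$. Any certificate can be used in the weighted-average algorithm of Kivinen and Warmuth (1999).

> **Algorithm 1: Exponential Weights with Certificates**
>
> 1. Put $\delta=1/(\alpha GT)$. Take a maximal set $Y\subset\operatorname{int}\mathcal K$ with pairwise distances at least $\delta$, and set $W_1\equiv1$ on $Y$.
> 2. Take an open ball $U$ about $0$, of radius at most $\delta$, with $\operatorname{conv}Y+U\subset\operatorname{int}\mathcal K$.
> 3. For $t=1,\dots,T$:
>    - Play the mean $x_t$ of the distribution on $Y$ proportional to $W_t$. Let $\pi_t$ be the law of $y-x_t$ under this distribution.
>    - Compute a certificate $\lambda_t$ for $\pi_t$ and $h(x)=f_t(x_t+x)$ on $U$, with $L=G$ and $\eta=1/(\alpha T)$.
>    - Set $W_{t+1}(y)=W_t(y)\big(1+1/T-\alpha\lambda_t(y-x_t)\big)$.

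**Lemma 1.** *Algorithm 1 satisfies (1) on every sequence of $\alpha$-exp-concave, $G$-Lipschitz losses.*

The proof is in Appendix B.1.

We build certificates from finite differences at rapidly decreasing scales, as in lexicographic differentiation (Nesterov, 2005). Fix $s\in(0,1/2]$. A *split* of a point $z$ along $d$, of order $m$ and at depth $j$, evaluates $h$ at the *children* $z+is^jd$ for $i=0,\dots,m$. Child $0$ is $z$ itself. The *thresholds* of the split are
$$\sigma_i=\frac{h(z+is^jd)-h(z+(i-1)s^jd)}{s^j}\quad(1\le i\le m),\qquad\sigma_0=-\infty,\quad\sigma_{m+1}=+\infty.$$
They are nondecreasing by convexity. A *path* is a sequence $z_0,\dots,z_J$ in which $z_j$ is child $i_j$ of a split of $z_{j-1}$ at depth $j$. We denote the direction of that split by $d_j$ and its thresholds by $\sigma_{j,i}$.

**Lemma 2.** *Let $z_0\in U$ and $\xi>0$. Suppose all splits have order at most $m$ and all directions have norm at most $\Lambda$. If $s$ is small enough in terms of $z_0,U,L,m,\Lambda,\xi$, then along any path all evaluated points lie in $U\cap B(z_0,\xi)$, and every $g\in\partial h(z_J)$ satisfies*
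$$\sigma_{j,i_j}-\xi\le\langle g,d_j\rangle\le\sigma_{j,i_j+1}+\xi\qquad(1\le j\le J).$$

The proof is in Appendix B.2. A split therefore cuts the space of subgradients into parallel slabs. The function determines where the cuts fall, and the player chooses which slab to enter.

## 3. Lower Bound for Deterministic Players

Given values $v(u)$ on a finite set $Q\subset\mathbb R^n$, define the *cell* of $u\in Q$ by
$$C_u=\{p\in B:\ v(u')\ge v(u)+\langle p,u'-u\rangle\ \text{ for all }u'\in Q\}.$$
It consists of the subgradients at $u$ that are consistent with the data. The adversary can answer a batch so that all cells, old and new, stay large.

**Lemma 3.** *Suppose $Q$ is nonempty and every cell has volume at least $V>0$. Any $k$ or fewer new points can be assigned values so that every cell of the enlarged data has volume at least $V/(k+1)$.*

A large cell reaches far into the negative side of most hyperplanes through the origin.

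**Lemma 4.** *Let $C\subset B$ be compact with $\mathrm{vol}(C)\ge\rho^n$, where $0<\rho\le1$. For $y$ uniform on the unit sphere,*
$$\Pr\Big[\min_{p\in C}\langle p,y\rangle\ge-\rho/2\Big]\le\exp(-n\rho^2/8).$$

These lemmas are proved in Appendices B.3 and B.4.

After $\ell$ batches we may take $\rho=\exp(-\ell/q)$. A union bound over the cells succeeds until $\rho$ falls to roughly $q^{-1/2}$, which explains the extra logarithm. Until then, for most directions $y$, the answers are consistent with a convex loss that decreases along $y$. The answers do not depend on $y$, so one direction can serve for the whole game.

**Theorem 1.** *For each $\gamma\in(0,1/2)$ there is $q_0$ with the following property. Suppose $\mathcal K$ contains a ball of radius $r$, $q\ge q_0$, and $\ell\le\gamma q\ln q$. For every $T$ and every deterministic $(\ell,k)$-player, some fixed sequence of $\alpha$-exp-concave, $G$-Lipschitz losses gives*
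$$R(T)\ge\frac{r}{288\,Dq}\min\Big\{GD,\frac1\alpha\Big\}\,T.$$

The proof is in Appendix B.5. For $k=1$ we have $q=n/\ln2$, so the theorem covers $\gamma n\log_2n$ sequential queries once $n$ is large.

## 4. A Deterministic Method with $O(n\log n)$ Queries

### 4.1 The Method

The first ingredient locates a subgradient up to an error that is small *relative to the variation of nearby subgradients*.

**Lemma 5.** *Let $B(z,\xi)\subset U$ and $M\ge1$, and suppose $h(z)$ is known. A deterministic procedure $\mathrm{BOX}(z)$ uses at most $n(2+\lceil\log_{k+1}(M\sqrt n)\rceil)$ batches of size $k$ and returns $a\in\mathbb R^n$ and $w\ge0$ such that:*

1. *some $g\in\partial h(B(z,\xi))$ has $|g-a|\le w+\xi$;*
2. *some $g',g''\in\partial h(B(z,\xi))$ have $|g'-g''|\ge Mw$.*

The second ingredient is a small set of directions that surround the origin, each of which has some mass of $\pi$ nearby. Put
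$$\kappa=\frac1{24n^3},\qquad\mu=\frac1{4n}\Big(1+\frac8\kappa\Big)^{-n},\qquad\Gamma(u)=\Big\{y\ne0:\Big|\frac y{|y|}-u\Big|\le\frac\kappa2\Big\}.$$

**Lemma 6.** *Let $\pi$ be finitely supported with mean zero, and suppose its support spans $\mathbb R^n$. After an invertible linear change of coordinates,*
$$\mathbb E_\pi|y|=1,\qquad\mathbb E_\pi\langle g,y\rangle_+\ge\frac{|g|}{2n}\quad\text{for all }g.\tag{2}$$
*In these coordinates there are at most $2n+1$ unit vectors $u_i$ such that $P=\operatorname{conv}\{u_i\}$ contains $\kappa B$ and $\mathbb E_\pi[\,|y|\mathbf 1_{\Gamma(u_i)}(y)]\ge\mu$ for each $i$.*

The proofs are in Appendices B.6 and B.7.

Algorithm 2 is stated for a *normalized* local problem, meaning that (2) holds, $3B\subset U$, and $h(0)=0$. It distinguishes two cases according to how fast $h$ departs from its first linear estimate. If the growth is very fast, the gain on one narrow cone pays for the error in all other directions. Otherwise there is a radius at which the growth is slow, and a second accurate subgradient can be found there, far from the first.

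> **Algorithm 2: Sequential Certificate**
>
> **Input:** a normalized local problem, the vectors $u_i$, and parameters $N,M,\xi$.
>
> 1. Compute $(a,w)=\mathrm{BOX}(0)$. If $w\le\eta/2$, return $\lambda(y)=\langle a,y\rangle-\eta|y|$.
> 2. Define $\omega(r)=\max_i\,[h(ru_i)-r\langle a,u_i\rangle]$. Evaluate $\omega(1)$ and $\omega(2)$.
> 3. If $\omega(2)\ge2^N\omega(1)$, let $u\in\{u_i\}$ attain $\omega(2)$ and return
> $$\lambda(y)=\langle a,y\rangle+\begin{cases}\frac12(\omega(2)-\omega(1))\,|y|,&y\in\Gamma(u),\\-2w|y|,&\text{otherwise.}\end{cases}$$
> 4. Otherwise bisect $[1,2]$ a total of $\log_2N$ times. Each time keep the half with the smaller ratio $\omega(\text{right end})/\omega(\text{left end})$. Call the final interval $[r,r+1/N]$.
> 5. Let $u\in\{u_i\}$ attain $\omega(r)$, and compute $(a',w')=\mathrm{BOX}(ru)$. Return
> $$\lambda(y)=\max\{\langle a,y\rangle,\langle a',y\rangle\}-(2w+w')|y|.$$

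### 4.2 Parameter Selection and Regret Analysis

Let $N$ be the least power of two with $2^N\ge1+4/\mu$, so that $N=O(n\ln2n)$. Set
$$M=\frac{120nN}\kappa,\qquad\xi=\min\Big\{\frac\eta2,\frac\eta{4L},\frac\kappa{2N}\Big\}.\tag{3}$$
The number of queries is governed by $N$ and $M$, which depend only on $n$. The horizon enters through $\xi$, which affects only the spacing of the queries.

**Theorem 2.** *Algorithm 2 with these parameters, applied after normalization, returns a certificate for any local problem using $O(n+q\ln2n)$ batches of size $k$. Hence a deterministic player with this many batches per round satisfies (1) for every $T$. For $k=1$ it makes at most $(13+o(1))n\log_2n$ queries per round.*

The proof is in Appendix B.8.

## 5. Extensions

### 5.1 Large Batches

To use fewer than $n$ batches, we explore several levels of splits at once. Fix $1\le\ell\le n$. We first describe a tree of splits of order $\ell$ and depth $n$, rooted at $0$, that does not depend on $h$.

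A node at depth $j-1$ carries a set $E\subset\operatorname{supp}\pi$ and, for each $y\in E$, a *residual* $\bar y\in\operatorname{span}(e_j,\dots,e_n)$. At the root, $E=\operatorname{supp}\pi$ and $\bar y=y$. Let $c(y)$ be the $j$th coordinate of $\bar y$, and put
$$b=\sum_{y\in E}\pi(y)c(y)_+,\qquad d=\frac1b\sum_{y\in E:\,c(y)>0}\pi(y)\bar y,$$
with $d=e_j$ if $b=0$.

The node is split along $d$. Child $0$ receives $\{y\in E:c(y)\le0\}$, child $\ell$ receives $\{y\in E:c(y)>0\}$, and each other child receives all of $E$. The new residuals are $\bar y-c(y)d$. The *spread* of the node is $\Delta=b(\sigma_\ell-\sigma_1)$.

> **Algorithm 3: Batched Certificate**
>
> Initially the root is the only active node. For $j=1,\dots,n$, suppose $A$ nodes are active at depth $j-1$.
>
> 1. *Fork* the $\lceil A/\ell\rceil$ nodes of largest spread by activating their children $0$ and $\ell$. For $y\in E$, set $\tau_j(y)=\sigma_\ell c(y)$ if $c(y)>0$, and $\tau_j(y)=\sigma_1c(y)$ otherwise.
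> 2. At each other active node, activate one child $i\in\{1,\dots,\ell-1\}$ minimizing $\sigma_{i+1}-\sigma_i$. For $y\in E$, set $\tau_j(y)=\sigma_ic(y)$ if $c(y)>0$, and $\tau_j(y)=\sigma_{i+1}c(y)$ otherwise.
>
> Return $\lambda(y)=\sum_j\tau_j(y)-\eta$.

A fork gains $\Delta$, while any other step loses at most $\Delta/(\ell-1)$. Forking a $1/\ell$ fraction of the nodes therefore pays for the entire level.

**Theorem 3.** *For $1\le\ell\le n$ and sufficiently small $s$, Algorithm 3 returns a certificate using at most $\ell$ batches, each of size at most*
$$n\exp(n/\ell)\,(\ell+1)^{\lceil n/\ell\rceil}\le(\ell+1)^{5n/\ell}-1.$$
*Hence a deterministic player with such batches satisfies (1) for every $T$.*

The proof is in Appendix B.9.

### 5.2 The Complete Trade-off

For fixed $\mathcal K,\alpha,G,k$, let $\ell^*$ be the least $\ell\ge1$ for which deterministic $(\ell,k)$-players can guarantee $R(T)=o(T)$.

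**Theorem 4.** *With absolute implied constants,*
$$\ell^*=\Theta\big((1+q)\ln(2+q)\big),$$
*and this order of batches suffices for (1). If $q\to\infty$ and $\ln k/\ln n\to\infty$, then*
$$(\tfrac12-o(1))\,q\ln q\le\ell^*\le(1+o(1))\,q\ln q.$$

The proof is in Appendix B.10. For example, $k=\lceil n^c\rceil$ with fixed $c>0$ gives $\ell^*=\Theta(n)$, and $k=\lceil2^{\sqrt n}\rceil$ gives $\ell^*=\Theta(\sqrt n\log n)$.

### 5.3 Randomization and Approximate Subgradients

For comparison, we recall why a random shift avoids these costs. The argument follows Lee et al. (2018) and He et al. (2022).

Draw $z$ uniformly from a cube $[0,b]^n\subset U$, and query the $2n+1$ points $z$ and $z\pm se_j$. The backward and forward difference quotients satisfy $\sigma_j^-\le g_j\le\sigma_j^+$ for every $g\in\partial h(z)$. Integration along coordinate $j$ telescopes and gives $\mathbb E_z(\sigma_j^+-\sigma_j^-)\le2Ls/b$.

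The function $\lambda(y)=\sum_j\min\{\sigma_j^-y_j,\sigma_j^+y_j\}$ always satisfies (a). Its mean under $\pi$ is $-\sum_j(\sigma_j^+-\sigma_j^-)\mathbb E_\pi(y_j)_+$. By Markov's inequality, taking $s$ small makes (b) hold in all rounds with any prescribed probability below one. A single randomized batch of $2n+1$ queries thus gives (1) with that probability.

The deterministic cost also appears outside online learning.

**Corollary 1.** *Given an evaluation oracle for a convex $1$-Lipschitz $h:\mathbb R^n\to\mathbb R$, consider finding $g$ such that $h(y)\ge h(0)+\langle g,y\rangle-1/n$ for all $y\in B$. Deterministically, this takes $\Theta(n\log n)$ sequential queries. With batches of size $\lceil n^c\rceil$, for fixed $c>0$, it takes $\Theta(n)$ batches.*

The proof is in Appendix B.11.

## 6. Conclusion and Discussion

The $O(n)$-query classical guarantee for online exp-concave optimization needs either smoothness or randomness. Without them, the best possible regret changes from linear to logarithmic at $\Theta(n\log n)$ queries per round. Theorem 4 locates this change for every batch size. The lower bound concerns deterministic classical players and places no restriction on randomized or quantum ones.

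Several questions remain. The leading constant lies between $1/2$ and $13$ for sequential queries, and between $1/2$ and $1$ in the second regime of Theorem 4. Our algorithms store exponentially many weights and use very small difference steps. We do not know whether a query count independent of $T$ can be combined with polynomial running time, or how much evaluation precision such a count requires.

## A. Extended Related Works

### A.1 Online and Offline Optimization from Function Values

The closest online results are those of Agarwal et al. (2010) and He et al. (2022, 2024). The first recovers full-information rates from $n+1$ queries for smooth losses. The other two treat non-smooth losses through a random shift. Shamir (2017) handles non-smooth convex losses with two random queries and square-root regret. We know of no earlier superlinear lower bound on the number of sequential queries per round.

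For minimizing one fixed convex function, Protasov (1996) gave a deterministic method with $O(n^2\log n\log(1/\varepsilon))$ evaluations. It excludes cones by convex extrapolation, an idea that also appears in Step 3 of Algorithm 2. Excluding a region does not suffice online, because a comparator that is poor in one round may be good in the next.

Kerger (2026) proved a deterministic offline lower bound of $\Omega(n^2/\log n)$, also through a resisting oracle that tracks volumes. Zhang et al. (2026) proved a randomized counterpart. These bounds count all queries to one function. They do not give a per-round threshold, since such queries can be spread over many rounds.

The parallel lower bounds of Balkanski and Singer (2018) and Bubeck et al. (2019) also concern minimization. Corollary 1 concerns obtaining just one approximate subgradient. In the plane, Khan and Yuan (2020) construct an exact subgradient from four directional derivatives.

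### A.2 Geometric Tools

Prescribing the volumes of cells is the semi-discrete transport problem (Aurenhammer et al., 1998). Lemma 3 applies the monotone argument of Oliker and Prussner (1988), with earlier answers held fixed. Lemma 4 is a Brunn–Minkowski argument in the style of Arias-de-Reyna et al. (1998).

Lemma 6 combines the position of Lewis (1978) with an elementary form of the quantitative Steinitz theorem (compare Ivanov and Naszódi, 2024). The sets in Section 5.1 follow the recursion of Yao and Yao (1985), with projection along a barycenter as in Lehec (2009).

## B. Proof Details

### B.1 Proof of Lemma 1

Comparing volumes of balls gives $|Y|\le(1+2D/\delta)^n$. By maximality, every point of $\mathcal K$ is within $\delta$ of $Y$.

Fix $t$ and $y\in Y$. By (a), there are $z\in x_t+U$ and $g\in\partial f_t(z)$ with $\langle g,y-x_t\rangle\ge\lambda_t(y-x_t)$. Since $z$ is interior, $|g|\le G$. The directional derivative of $f_t$ at $z$ along $y-z$ is at least $\langle g,y-z\rangle$. Concavity of $\exp(-\alpha f_t)$ therefore gives
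$$\exp\big(\alpha(f_t(z)-f_t(y))\big)\le1-\alpha\langle g,y-z\rangle\le1+1/T-\alpha\lambda_t(y-x_t).$$
Also $\alpha f_t(z)\ge\alpha f_t(x_t)-1/T$. The weights thus stay positive, and
$$\ln W_{T+1}(y)\ge\alpha\sum_t\big(f_t(x_t)-f_t(y)\big)-1.$$
By (b), the total weight grows by a factor of at most $1+2/T$ per round, so $\ln W_{T+1}(y)\le\ln|Y|+2$. The regret against $Y$ is at most $(\ln|Y|+3)/\alpha$. Passing from $Y$ to $\mathcal K$ adds at most $TG\delta=1/\alpha$. ∎

### B.2 Proof of Lemma 2

Since $s\le1/2$, we have $|z_J-z_j|\le2m\Lambda s^{j+1}$. All evaluated points, and the points $z_J\pm s^jd_j$, lie within $3m\Lambda s$ of $z_0$. For small $s$ they lie in $U\cap B(z_0,\xi)$.

If $\sigma_{j,i_j+1}$ is finite, then
$$s^j\langle g,d_j\rangle\le h(z_J+s^jd_j)-h(z_J)\le h(z_j+s^jd_j)-h(z_j)+4Lm\Lambda s^{j+1}.$$
Hence $\langle g,d_j\rangle\le\sigma_{j,i_j+1}+4Lm\Lambda s$. Using $z_J-s^jd_j$ gives the lower bound in the same way. It suffices to require in addition that $4Lm\Lambda s\le\xi$. ∎

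### B.3 Proof of Lemma 3

A vector $p\in B$ lies in $C_u$ exactly when $u$ maximizes $\langle p,u'\rangle-v(u')$ over the data points $u'$. The cells therefore cover $B$, and two cells meet only within a hyperplane. By dominated convergence, their volumes are continuous in the values.

Put $V'=V/(k+1)$. Let $\mathcal A$ be the set of assignments to the new points under which every new cell has volume at most $V'$. This set is closed. It is nonempty, since large values make all new cells empty.

Each coordinate is bounded below on $\mathcal A$. Indeed, suppose a new point $u'$ had $v(u')<v(u)-|u'-u|$ for every old $u$. Then all old cells would be empty, and the new cells would cover $B$ with total volume at most $kV'<1$, which is impossible.

The sum of the new values therefore attains a minimum on $\mathcal A$. Suppose that, at a minimizer, some new cell has volume less than $V'$. Lower its value slightly. Its volume stays below $V'$ and no other cell grows, which contradicts minimality. So every new cell has volume exactly $V'$.

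An old cell loses only points that now belong to new cells. Its volume is at least $V-kV'=V'$. ∎

### B.4 Proof of Lemma 4

Let $A$ be the closed subset of the sphere on which the event occurs. Write its probability as $\tau^n$, and assume $\tau>0$. The compact set $A'=\{-ty:y\in A,\ 0\le t\le1\}$ has volume $\tau^n$.

For $p\in C$ and $x\in A'$ we have $\langle p,x\rangle\le\rho/2$. For every $a>0$ it follows that
$$|ap+x|\le\sqrt{a^2+1+a\rho}\le\sqrt{1+a^2}+a\rho/2.$$
The Brunn–Minkowski inequality gives $\mathrm{vol}(aC+A')^{1/n}\ge a\rho+\tau$. Hence $a\rho/2+\tau\le\sqrt{1+a^2}$. Taking $a=\rho/(2\tau)$ yields $\tau^2\le1-\rho^2/4$, and so $\tau^n\le\exp(-n\rho^2/8)$. ∎

### B.5 Proof of Theorem 1

Place the center of the given ball at the origin and divide all lengths by $D$. Then $\bar rB\subset\mathcal K\subset B$ with $\bar r=r/D$, and the permitted Lipschitz constant is $GD$. Put
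$$\rho=q^{-\gamma},\qquad\beta=\min\Big\{\frac{GD}3,\frac\rho{36\alpha}\Big\}.$$
Choose $q_0\ge2$ so that $4+3\log_2q\le q^{1-2\gamma}/8$ for all $q\ge q_0$. We have $n/q=\ln(k+1)\ge\ln2$, $\ell\le q^2$ and $1/\rho\le q$. Therefore
$$\ln\frac{8(\ell k+1)}\rho\le\frac nq+\ln(8q^3)\le\frac nq(4+3\log_2q)\le\frac{n\rho^2}8.\tag{4}$$

**The answers.** Let $\psi(x)=|x|^2$ on $B$ and $\psi(x)=2|x|-1$ outside $B$. When the player commits to $x_t$, put $\hat x_t=x_t/|x_t|$, or $\hat x_t=0$ if $x_t=0$.

Start the round with the single datum $v_t(x_t)=0$, whose cell is $B$. Extend $v_t$ to the new points of each batch by Lemma 3. Answer a query $u$ with
$$\beta\Big(v_t(u)+\langle\hat x_t,u-x_t\rangle+\frac\rho8\psi(u)\Big).$$
Since the player is deterministic, this defines one transcript for all $T$ rounds.

Round $t$ ends with at most $\ell k+1$ cells $C_{t,u}$. Each has volume at least $(k+1)^{-\ell}=\exp(-n\ell/q)\ge\rho^n$. Define the continuous function
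$$\Psi_t(y)=\max_u\min_{p\in C_{t,u}}\langle p,y\rangle.$$
For a uniform unit vector $y$, Lemma 4 and (4) give $\Pr[\Psi_t(y)\ge-\rho/2]\le\rho/8$. Since $\Psi_t(y)\le1$,
$$\mathbb E\,\Psi_t(y)\le-\rho/2+2\cdot\rho/8=-\rho/4.\tag{5}$$
Also $\mathbb E\langle\hat x_t,y\rangle=0$. We can therefore fix one unit vector $y$ with
$$\sum_{t=1}^T\big(\Psi_t(y)+\langle\hat x_t,y\rangle\big)\le-\rho T/4.\tag{6}$$

**The losses.** Choose $p_{t,u}\in C_{t,u}$ minimizing $\langle p,y\rangle$, and define on $\mathbb R^n$
$$h_t(x)=\max_u\big[v_t(u)+\langle p_{t,u},x-u\rangle\big],\qquad F_t(x)=h_t(x)+\langle\hat x_t,x-x_t\rangle+\frac\rho8\psi(x).$$
Let $f_t=\beta F_t$. By the definition of the cells, $h_t(u)=v_t(u)$ at every data point. The fixed sequence $f_1,\dots,f_T$ therefore reproduces the transcript.

The function $F_t$ is convex and $3$-Lipschitz. Along any unit-speed segment in $B$, it satisfies $F_t''\ge\rho/4$ in the sense of distributions. For $0<a\le\rho/36$,
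$$\big(\exp(-aF_t)\big)''=a\exp(-aF_t)\big(a(F_t')^2-F_t''\big)\le0.$$
By the choice of $\beta$, each $f_t$ is $\alpha$-exp-concave on $\mathcal K$ and has the permitted Lipschitz constant.

**The regret.** The cell inequality at $x_t$ reads $v_t(u)+\langle p_{t,u},x_t-u\rangle\le0$. Hence
$$h_t(\bar ry)\le\max_u\langle p_{t,u},\bar ry-x_t\rangle\le\bar r\,\Psi_t(y)+|x_t|.$$
The term $|x_t|$ is cancelled by $\langle\hat x_t,-x_t\rangle$, so
$$F_t(\bar ry)\le\bar r\big(\Psi_t(y)+\langle\hat x_t,y\rangle\big)+\rho\bar r^2/8.$$
On the other hand, $F_t(x_t)\ge0$. Summing and using (6),
$$R(T)\ge\frac{\beta\bar r\rho T}8\ge\frac{\bar r\rho^2}{288}\min\Big\{GD,\frac1\alpha\Big\}T.$$
Finally, $\rho^2\ge1/q$. ∎

### B.6 Proof of Lemma 5

We follow a single path from $z$, with $s$ chosen so that Lemma 2 holds with tolerance $\xi/\sqrt n$. The coordinates are processed in turn.

For coordinate $j$, first make a split of order $2$ along $e_j$, which takes at most two batches. Move to child $1$ and set $I_j=[\sigma_1,\sigma_2]$. Let $w_j^0$ be the length of this interval.

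Then repeat the following step $\lceil\log_{k+1}(M\sqrt n)\rceil$ times. Make a split of order $k$ along $e_j$, and clip its thresholds $\sigma_0,\dots,\sigma_{k+1}$ to $I_j$. They divide $I_j$ into $k+1$ possibly degenerate intervals, one for each child. Move to a child with a shortest interval, and let that interval be the new $I_j$.

Let $g$ be a subgradient at the end of the whole path. By Lemma 2, $g_j$ is within $\xi/\sqrt n$ of the initial $I_j$. This property survives each update. When child $i$ is chosen, the new left endpoint is at most the larger of $\sigma_i$ and the old left endpoint. Both are at most $g_j+\xi/\sqrt n$. The right endpoint is treated symmetrically.

Return any $a\in\prod_jI_j$, and let $w$ be the Euclidean norm of the vector of final lengths. This gives the first claim, as well as $Mw\le\max_jw_j^0$.

By the mean value theorem for convex functions, each endpoint of the initial $I_j$ is the $j$th coordinate of a member of $\partial h(B(z,\xi))$. The two members belonging to the largest $w_j^0$ give the second claim. ∎

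### B.7 Proof of Lemma 6

**Coordinates.** Since the support spans, $A\mapsto\mathbb E_\pi|Ay|$ is a norm on matrices. It attains its minimum on $\{\det A=1\}$. Apply a minimizer and rescale so that $\mathbb E_\pi|y|=1$.

Differentiating in traceless directions shows that $\mathbb E_\pi[yy^{\mathrm T}/|y|]$ is a multiple of the identity, where $y=0$ contributes zero. Its trace is $1$, so it equals $I/n$. For $g\ne0$,
$$\mathbb E_\pi|\langle g,y\rangle|\ge\mathbb E_\pi\frac{\langle g,y\rangle^2}{|g||y|}=\frac{|g|}n.$$
Since $\pi$ has mean zero, (2) follows.

**Heavy directions.** Let $\nu$ be the probability measure on the sphere obtained by placing mass $\pi(y)|y|$ at $y/|y|$ for each $y\neq0$. Call $u\in\operatorname{supp}\nu$ *heavy* if $\nu(B(u,\kappa/2))\ge\mu$.

Cover the sphere by at most $(1+8/\kappa)^n$ balls of radius $\kappa/4$. A ball of this cover that contains a non-heavy support point has mass less than $\mu$. The non-heavy points thus have total mass at most $1/(4n)$.

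By (2), for each unit $g$ some heavy $u$ has $\langle g,u\rangle\ge1/(4n)$. The convex hull of the heavy points therefore contains $B/(4n)$.

**Selection.** Choose heavy $u_1,\dots,u_n$ with the largest absolute determinant. By Cramer's rule, every heavy point lies in
$$Z=\Big\{\sum_{i\le n}t_iu_i:\ |t_i|\le1\Big\}.$$
Hence $B/(4n)\subset Z$. The point $v=-\frac1{4n^2}\sum_{i\le n}u_i$ lies in $B/(4n)$. By Carathéodory's theorem it is a convex combination of at most $n+1$ heavy points, which we add to the list.

Now $P$ contains $v$, and it contains $0$ because $\sum_{i\le n}u_i+4n^2v=0$. For $|t_i|\le1$,
$$\sum_{i\le n}t_iu_i=\sum_{i\le n}(1+t_i)u_i+4n^2v\in(2n+4n^2)P\subset6n^2P.$$
Thus $\kappa B\subset P$. ∎

### B.8 Proof of Theorem 2

**Normalization.** If $\pi$ is concentrated at $0$, return $\lambda(0)=0$. Otherwise restrict $h$ to the span of $\operatorname{supp}\pi$. Every subgradient of the restriction extends to a subgradient of $h$ at the same point. Our batch bound increases with the dimension, so we may assume that the span is $\mathbb R^n$.

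Let $A$ be the change of coordinates in Lemma 6. Replace $\pi$ by its image under $A$, and replace $h$ by $[h(tA^{-1}x)-h(0)]/t$. Take $t>0$ so small that the new domain contains $3B$. Subgradients transform by $A^{-\mathrm T}$, so all pairings $\langle g,y\rangle$ are preserved. The new Lipschitz bound is known, and we again call it $L$. This step costs one query.

**Step 1.** If $w\le\eta/2$, then $w+\xi\le\eta$. Property (a) follows from Lemma 5, and $\mathbb E_\pi\lambda=-\eta$.

Assume from now on that $w>\eta/2$. By (3), $\xi\le w$ and $2L\xi\le w$. Put $\varphi(x)=h(x)-\langle a,x\rangle$. By convexity, $\omega(r)=\max_{rP}\varphi$, which is nondecreasing in $r$.

Every $g\in\partial h(B(0,\xi))$ satisfies $h(x)\ge\langle g,x\rangle-2L\xi$, and so
$$\varphi(x)\ge\langle g-a,x\rangle-w.\tag{7}$$
Lemma 5 supplies one such subgradient $g_0$ with $|g_0-a|\le2w$, and another at distance at least $Mw/2$ from $a$. Apply (7) to each of them, using $\kappa B\subset P$ for the second:
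$$\varphi\ge-5w\ \text{ on }2B,\qquad\omega(1)\ge\kappa Mw/2-w\ge30nw.\tag{8}$$
In particular, the ratios in Step 4 are well defined.

**Step 3.** For $y\notin\Gamma(u)$, property (a) holds with $g_0$. For $y\in\Gamma(u)$, take $p\in\partial\varphi(2u)$. The point $2u-2y/|y|$ lies in $\kappa B\subset P$, so
$$\omega(1)\ge\varphi(2u-2y/|y|)\ge\omega(2)-2\langle p,y\rangle/|y|.$$
Thus (a) holds with $a+p\in\partial h(2u)$. By Lemma 6 and (8),
$$\mathbb E_\pi\lambda\ge\tfrac12\mu(2^N-1)\omega(1)-2w\ge2\omega(1)-2w\ge0.$$

**Steps 4 and 5.** Each bisection replaces the ratio by at most its square root. The initial ratio is below $2^N$, so $\omega(r+1/N)\le2\omega(r)$. Write $\omega=\omega(r)$ and $z=ru$. Then
$$B(z,\kappa/N)\subset(r+1/N)P\subset2B,$$
and (8) gives $-\omega\le\varphi\le2\omega$ on $B(z,\kappa/N)$.

Since $\xi\le\kappa/(2N)$, every subgradient of $\varphi$ on $B(z,\xi)$ has norm at most $6N\omega/\kappa$. The second claim of Lemma 5 gives $Mw'\le12N\omega/\kappa$, that is, $w'\le\omega/(10n)$. Together with (8),
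$$\varepsilon:=2w+w'\le\frac\omega{15n}+\frac\omega{10n}=\frac\omega{6n}.$$
The first claim of Lemma 5 gives $g_1\in\partial h(B(z,\xi))$ with $|g_1-a'|\le w'+w$. Property (a) holds for each $y$ with either $g_0$ or $g_1$.

It remains to show that $a$ and $a'$ are far apart. The subgradient inequality gives
$$0=h(0)\ge h(z)-\langle g_1,z\rangle-2L\xi.$$
Hence $\langle g_1-a,z\rangle\ge\omega-w$. Since $|z|\le2$,
$$|a'-a|\ge\frac{\omega-w}2-w'-w\ge\frac\omega2-\varepsilon\ge\frac\omega3.$$
Using (2) and the zero mean of $\pi$,
$$\mathbb E_\pi\lambda=\mathbb E_\pi\langle a'-a,y\rangle_+-\varepsilon\ge\frac\omega{6n}-\varepsilon\ge0.$$

**Query count.** There are at most two calls to BOX and $2+\log_2N$ evaluations of $\omega$. The number of batches is at most
$$1+2n\big(2+\lceil\log_{k+1}(M\sqrt n)\rceil\big)+(2+\log_2N)\Big\lceil\frac{2n+1}k\Big\rceil=O(n+q\ln2n).$$
We have $N=n^{1+o(1)}$ and $M\sqrt n=n^{11/2+o(1)}$. For $k=1$ the bound is therefore $(13+o(1))n\log_2n$. Lemma 1 gives (1). ∎

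### B.9 Proof of Theorem 3

**The tree.** We claim that $\sum_{y\in E}\pi(y)\bar y=0$ at every node. This holds at the root.

Suppose it holds at a node. Then $\sum_E\pi(y)c(y)=0$, so the new residuals have weighted sum zero over $E$. Over $\{c>0\}$ their weighted sum is $bd-bd=0$. It is therefore also zero over $\{c\le0\}$, which proves the claim for all children.

It follows that the weighted sum of $c$ over $\{c\le0\}$ is $-b$. Moreover, the $j$th coordinate of $d$ is $1$, so the new residuals lie in $\operatorname{span}(e_{j+1},\dots,e_n)$. At depth $n$ they vanish.

The tree is finite, and its sets, residuals and directions depend only on $\pi$ and $\ell$. Let $\Lambda\ge1$ bound all $|d|$ and $|c(y)|$ in it. Choose $s$ by Lemma 2 with tolerance $\xi=\eta/(n\Lambda)$.

**Property (a).** At each depth, every $y\in\operatorname{supp}\pi$ belongs to the set of exactly one active node. It therefore follows one active path, along which $y=\sum_jc_j(y)d_j$. Let $g$ be a subgradient at the end of this path. Lemma 2 gives
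$$c_j(y)\langle g,d_j\rangle\ge\tau_j(y)-\xi|c_j(y)|.$$
Summing over $j$ gives $\langle g,y\rangle\ge\lambda(y)$.

**Property (b).** Fix a level $j$, and let $\Sigma$ be the total spread of the active nodes at depth $j-1$. A forked node contributes $\Delta\ge0$ to $\mathbb E_\pi\tau_j$. If $\ell=1$, every active node is forked.

If $\ell>1$, an unforked node contributes $-b(\sigma_{i+1}-\sigma_i)\ge-\Delta/(\ell-1)$. The forked nodes have total spread at least $\Sigma/\ell$, and the others at most $(\ell-1)\Sigma/\ell$. In both cases $\mathbb E_\pi\tau_j\ge0$, and so $\mathbb E_\pi\lambda\ge-\eta$.

**Batches.** The number $A_j$ of active nodes at depth $j$ satisfies $A_0=1$ and $A_{j+1}\le(1+1/\ell)A_j+1$. For $j<n$,
$$A_j\le\sum_{i=0}^j(1+1/\ell)^i\le n\exp(n/\ell).$$
Put $m=\lceil n/\ell\rceil$. At each depth $j=0,m,2m,\dots$ below $n$, query in one batch all descendants of the active nodes at depth $\min\{j+m,n\}$. Child $0$ has the same point as its parent, so this batch also supplies all values at the intermediate depths. There are at most $\ell$ batches, each of size at most $n\exp(n/\ell)(\ell+1)^m$.

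Finally, put $X=(\ell+1)^{n/\ell}$. Then $n+1\le X$, $\exp(n/\ell)\le X^2$ and $(\ell+1)^m\le X^2$, so this size is at most $X^5-1$. Lemma 1 gives (1). ∎

### B.10 Proof of Theorem 4

For large $q$, the lower bound follows from Theorem 1 with $\gamma=1/4$. For bounded $q$, it follows from $\ell^*\ge1$.

For the upper bound, put $\ell=\lceil63(1+q)\ln(2+q)\rceil$. Then $\ell+1\le64(2+q)^2$, so $\ln(\ell+1)\le8\ln(2+q)$ and
$$5q\ln(\ell+1)\le\ell.\tag{9}$$
If $\ell\le n$, then (9) says that $(\ell+1)^{5n/\ell}\le k+1$, and Theorem 3 applies. If $\ell>n$, then $q\ln2n\le2q\ln(\ell+1)\le\ell$, and Theorem 2 uses $O(\ell)$ batches.

In the asymptotic statement, the lower bound follows by letting $\gamma$ approach $1/2$. For the upper bound, fix $\varepsilon>0$ and put $\ell=\lceil(1+\varepsilon)q\ln q\rceil$. The hypotheses give $\ell=o(n)$. The logarithm of the batch size in Theorem 3 is at most
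$$2\ln(n+1)+\frac n\ell\big(1+\ln(\ell+1)\big)=\Big(\frac1{1+\varepsilon}+o(1)\Big)\ln(k+1),$$
which is eventually below $\ln k$. ∎

### B.11 Proof of Corollary 1

For the upper bounds, query $h(0)$ and run $\mathrm{BOX}(0)$ with $M=4n$ and $\xi=1/(6n)$. Subgradients have norm at most $1$, so $w\le2/M$. For $y\in B$,
$$h(y)\ge h(0)+\langle a,y\rangle-w-3\xi\ge h(0)+\langle a,y\rangle-1/n.$$
Lemma 5 gives the stated counts.

For the lower bounds, let $n$ be large and suppose at most $\frac14q\ln q$ batches are used. Start from $v(0)=0$ and answer the batches by Lemma 3. This fixes the output $g$ and the function $\Psi$ of Appendix B.5.

For each unit $y$, the construction there gives a convex $1$-Lipschitz $h$ that is consistent with the answers and has $h(y)\le\Psi(y)$. Correctness requires $\langle g,y\rangle-1/n\le\Psi(y)$ for every unit $y$. Averaging and using (5) gives $1/n\ge q^{-1/4}/4$. This is false for large $n$, because $q\le n/\ln2$. ∎
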